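\documentclass{article}
\usepackage{latexsym,amsmath,amssymb,geometry}
\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{expl}[thm]{Example}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\fin}{$\Box$\par\medskip}
\DeclareMathOperator*{\Ls}{Ls}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{On the Number of Iterations of Limit Polytopes Needed to Reach a $\mathbb B$-Convex Hull}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Following \cite{bh}, a subset of $\Real^n$ is $\B$-convex if it contains the limit polytope of each of its finite subsets. Recently, Briec \cite{b25} gave a multiary formula for these polytopes and found one in dimension three that is not $\B$-convex. The construction must therefore be iterated to obtain the $\B$-convex hull. We determine how many iterations are needed. For subsets of $\Real^n$, the worst case is exactly $2$ when $n=3$, and exactly $3+\lceil\log_2(n-3)\rceil$ when $n\geq4$. For sets of at most $m$ points in unrestricted dimension, the worst case is at most $\lceil\log_2m\rceil+4$ and, for large $m$, at least $\log_2m-8$. We conclude by showing that the largest height of a representative system with $m$ voters, in the sense of Fishburn, is $\log_2m+O(1)$.
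\end{abstract}

{\bf AMS:} 52A01, 14T10, 91B14

\section{Introduction}

Briec and Horvath \cite{bh} obtained $\B$-convexity by transporting the usual convexity through the maps $\lambda\mapsto\lambda^{2p+1}$ and letting $p$ tend to infinity. Each finite set $A\subset\Real^n$ then has a limit polytope $Co^\infty(A)$. On $\Real^n_+$, this polytope is the Max-Times convex hull of $A$, and it coincides with the smallest $\B$-convex set $\B[A]$ containing $A$. On the whole space, terms of opposite signs may cancel. The limit segments were described in \cite{b15} by an idempotent and non-associative operation $\boxplus$, and a multiary formula for all the limit polytopes was given in \cite{b25}. Related signed tropical convexities are studied in \cite{lv,ls}.

It is shown in \cite[Section 3.4]{b25} that $Co^\infty(A)=\B[A]$ in the plane, and that this equality fails for three points of $\Real^3$. Thus the multiary formula does not describe the hull. One may try to repair this by applying the formula again to the points it has produced. We call the number of rounds needed to reach $\B[A]$ the \emph{height} $h(A)$. Each round may combine any finite number of points. The example of \cite{b25} has height at least $2$. We know of no earlier example of larger height, and of no earlier upper bound for $n\geq3$.

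In this paper we show that no fixed number of rounds suffices, and we find the exact number required in each dimension (Proposition \ref{exact}):
\begin{equation}\label{main1}
\max_{E\subset\Real^n}h(E)=\begin{cases}2&\text{if }n=3,\\ 3+\lceil\log_2(n-3)\rceil&\text{if }n\geq4.\end{cases}
\end{equation}
In particular, the example of \cite{b25} is extremal in its dimension. We also determine the dependence on the number of points up to an additive constant (Propositions \ref{upperm} and \ref{lowerm}). For all sufficiently large $m$,
\begin{equation}\label{main2}
\log_2m-8\leq\max\big\{h(A):A\subset\Real^n,\ |A|\leq m,\ n\geq1\big\}\leq\lceil\log_2m\rceil+4.
\end{equation}

On vectors with entries in $\{-1,0,1\}$, a round acts as a weighted majority vote with abstentions. Hierarchies of such votes are the representative systems of Murakami \cite{mur} and Fishburn \cite{f71}. Fishburn \cite{f75,f79} studied the largest number $\mu(m)$ of levels needed for $m$ voters. He showed that $\mu$ is unbounded and conjectured that it is sublinear. Keiding \cite{kei} proved this conjecture with the bound $\mu(m)\leq2\log_2m+O(1)$, which is the best one known to us. We obtain $\mu(m)=\log_2m+O(1)$ (Proposition \ref{votes}).

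Several of our tools are borrowed. Lifting tropical polytopes to an ordered field is standard \cite{dy}, and its link with $\B$-convexity is noted in \cite[Appendix B]{lv}. We use the ideas of left sum and of coordinatewise elimination from \cite{ls}. Lemma \ref{mid} is a form of a condition in Fishburn's characterization of representative systems \cite{f75}; see also \cite{brady} for the relations preserved by $\sgn(x+y)$. Lemma \ref{double} is a quantitative version of majority interpolation \cite{bp}, in the spirit of \cite{kei}. The main new ingredients are a decomposition that treats all the scales of a real vector simultaneously, and the two families of examples.

Section 2 introduces the iterates and their sign patterns. Section 3 proves the upper bounds, starting with sign vectors. Section 4 constructs the examples and ends with the application to representative systems.

\section{Limit Polytopes and their Iterates}

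\subsection{Generalized Convexity and the Height of a Set}

For $p\in\mathbb N$ and $x\in\Real^n$, let $\phi_p(x)=(x_1^{2p+1},\dots,x_n^{2p+1})$. For a nonempty finite set $A$, define
$$Co^p(A)=\phi_p^{-1}\big(Co(\phi_p(A))\big),\qquad Co^\infty(A)=\Ls_{p\to\infty}Co^p(A).$$
Here $Co$ is the usual convex hull, and $\Ls$ is the set of limits of subsequences of points $z^{(p)}\in Co^p(A)$. A set is {\bf $\B$-convex} if it contains $Co^\infty(A)$ for each of its nonempty finite subsets $A$. For real numbers, $\lambda\boxplus\mu$ is $0$ if $\lambda=-\mu$, and is otherwise the one of $\lambda,\mu$ with the largest modulus. Operations, moduli, signs and inequalities are extended to vectors coordinatewise, and $\one=(1,\dots,1)$.

For $E\subset\Real^n$, let $T^0(E)=E$, and let $T^{r+1}(E)$ be the union of the sets $Co^\infty(A)$ over all nonempty finite $A\subset T^r(E)$. These sets increase with $r$. Their union is the smallest $\B$-convex set $\B[E]$ containing $E$.

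\begin{defn}
The {\bf height} $h(E)$ is the least $r$ such that $T^r(E)=\B[E]$, and is $+\infty$ if there is no such $r$.
\end{defn}

\subsection{An Ordered Field of Germs}

Let $\K$ be the field of germs, as $p\to\infty$, of quotients of finite sums $\sum_kc_kt_k^{2p+1}$ with $c_k\in\Real$ and $t_k>0$. A nonzero $u\in\K$ is asymptotic to $c\,t^{2p+1}$ for a unique pair with $c\neq0$ and $t>0$. We order $\K$ by the sign of $c$, and put
$$\ell(u)=\lim_{p\to\infty}u(p)^{\frac1{2p+1}}=\sgn(c)\,t,\qquad\ell(0)=0.$$
For a real number or vector $x$, let $\Phi(x)$ be the germ of $p\mapsto\phi_p(x)$. The following properties are immediate.

\begin{itemize}
\item[$(i)$] The map $\ell$ is multiplicative and nondecreasing, $\ell(\Phi(x))=x$, and $\ell(c)=1$ for each real constant $c>0$. In particular, the preimage of an interval is convex.
\item[$(ii)$] We have $|\ell(u+v)|\leq\max\{|\ell(u)|,|\ell(v)|\}$. Moreover, $\ell(u+v)=\ell(u)\boxplus\ell(v)$ unless $\ell(u)=-\ell(v)\neq0$.
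\item[$(iii)$] If $|\ell(u)|\leq1$, then $u$ has a finite limit $\bar u$, and $\bar u\neq0$ if and only if $|\ell(u)|=1$.
\end{itemize}

The next lemma is the form of the multiary formula that we need. Its proof follows the orthant decomposition of \cite[Section 3.2]{b25}.

\begin{lem}\label{lift}
For $A=\{x^{(1)},\dots,x^{(m)}\}$,
$$Co^\infty(A)=\Big\{\ell\Big(\sum_j\lambda_j\Phi(x^{(j)})\Big):\lambda_j\in\K,\ \lambda_j\geq0,\ \sum_j\lambda_j=1\Big\}.$$
\end{lem}
\pf Evaluating the germs at large $p$ gives the inclusion $\supset$. Conversely, let $z$ be the limit of a subsequence $z^{(p)}\in Co^p(A)$, which we may assume to lie in one closed orthant. Consider the polytope of convex weights $\lambda\in\K^m$ for which $\sum_j\lambda_j\Phi(x^{(j)})$ satisfies the inequalities of this orthant. Let $u^{(1)},\dots,u^{(N)}\in\K^n$ be the images of its vertices.

By Cramer's rule, the subsystems that define vertices are determined by the signs of finitely many elements of $\K$. Hence, for large $p$, evaluation at $p$ gives the vertices of the corresponding real polytope. It follows that $\phi_p(z^{(p)})$ is a convex combination $\sum_k\mu_{k,p}u^{(k)}(p)$. Along a further subsequence, $\mu_{k,p}^{1/(2p+1)}\to s_k$, with $\max_ks_k=1$. There is no cancellation inside an orthant, so $|z|=\max_ks_k|\ell(u^{(k)})|$. Therefore $z=\ell\big(\sum_k\Phi(s_k)u^{(k)}/\sum_k\Phi(s_k)\big)$. \fin

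\subsection{Sign Patterns}

A {\bf sign vector} is an element of $\{-1,0,1\}^S$, where $S$ is a finite index set. A {\bf scheme} is a finite rooted tree whose nodes carry sign vectors, such that an inner node with children $x^{(l)}$ carries $\sgn(\sum_lc_lx^{(l)})$ for some real numbers $c_l>0$. For a set $G$ of sign vectors, let $V^r(G)$ be the set of roots of the schemes of depth at most $r$ with leaves in $G$. Thus $V^0(G)=G$.

Let $M_j>0$ for $j\in S$, and let $y$ satisfy $|y|\leq M$ on $S$. The {\bf pattern} $\tau(y)$ relative to $M$ is the sign vector on $S$ with $\tau(y)_j=y_j/M_j$ if $|y_j|=M_j$, and $\tau(y)_j=0$ otherwise. Suppose that $|y^{(l)}|\leq M$ on $S$ and $0\leq\ell(\lambda_l)\leq1$ for all $l$. Dividing each coordinate by $\Phi(M_j)$ and using $(iii)$, we get
\begin{equation}\label{pattern}
\tau\Big(\ell\Big(\sum_l\lambda_l\Phi(y^{(l)})\Big)\Big)=\sgn\Big(\sum_l\bar\lambda_l\,\tau(y^{(l)})\Big).
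\end{equation}
In particular, if $A\subset[-1,1]^n$ and $M=\one$, then Lemma \ref{lift} and induction give
\begin{equation}\label{TV}
\tau\big(T^r(A)\big)=V^r\big(\tau(A)\big).
\end{equation}
In this case, a point whose pattern has no zero entry is equal to its pattern.

\section{Algebraic Decomposition of the Hull}

The idea of this section is the following. A point of $\B[A]$ is built from multiples of the points of $A$. Its pattern records only the coordinates at which the largest terms have not cancelled. The remaining coordinates fall into blocks, and each block has to be analyzed again at a smaller scale. Treating these scales one after another would give a bound linear in $n$. We treat them in parallel and merge the results in two further rounds.

\subsection{Valid Inequalities and Completions: the Case of Sign Vectors}\label{signs}

Let $G$ be a nonempty set of sign vectors on $S$. An inequality $\epsilon x_i+\epsilon'x_j\geq0$, with $\epsilon,\epsilon'\in\{-1,1\}$ and possibly $i=j$, is {\bf valid} if every member of $G$ satisfies it. Let $\Sigma(G)$ be the set of sign vectors that satisfy all the valid inequalities. Since $a+b\geq0$ implies $\sgn a+\sgn b\geq0$, the sign of a positive combination of members of $\Sigma(G)$ is in $\Sigma(G)$. In particular, $V^r(G)\subset\Sigma(G)$.

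\begin{lem}\label{double}
Suppose that $G$ has at most $m$ nonzero members, and that $\xi\in\Sigma(G)$ has no zero entry.\\
$(a)$ If $r\geq1$, $X\subset S$ and $|X|\leq2^{r-1}+1$, then some member of $V^r(G)$ agrees with $\xi$ on $X$.\\
$(b)$ We have $\xi\in V^r(G)$ for $r=2+\lceil\log_2m\rceil$.
\end{lem}
\pf After changing the signs of some coordinates, we may assume that $\xi=\one$. The hypothesis then says that
\begin{equation}\label{pair}
\text{for all }i,j\in S\text{ there is some }g\in G\text{ with }g_i+g_j>0.
\end{equation}
Taking $i=j$, we see that the sets $P_g=\{i:g_i=1\}$ cover $S$. Say that $X$ is \emph{$r$-covered} if some member of $V^r(G)$ equals $1$ on $X$. Say that $X$ is \emph{$r$-extendable} if $X\cup\{j\}$ is $r$-covered for every $j\in S$.

Given $i,j$, we may assume by \eqref{pair}, after exchanging them, that $g_i=1$ and $g_j\geq0$ for some $g\in G$. Choose $g'\in G$ with $g'_j=1$. Then $\sgn(2g+g')$ equals $1$ at $i$ and $j$. Hence singletons are $1$-extendable.

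Now let $X$ be $r$-extendable, and let $Y\neq\emptyset$ be $r$-covered by a vector $y$. For each $j\in Y$, choose $x^{(j)}\in V^r(G)$ equal to $1$ on $X\cup\{j\}$. The vector
$$(|Y|-1)\,y+\sum_{j\in Y}x^{(j)}$$
is at least $-(|Y|-1)+|Y|=1$ on $X$, and at least $(|Y|-1)+1-(|Y|-1)=1$ on $Y$. Thus $X\cup Y$ is $(r+1)$-covered. It follows that the union of two $r$-extendable sets is $(r+1)$-extendable.

Consequently, every set of at most $2^{r-1}$ indices is $r$-extendable, which proves $(a)$. Taking $X=\{j\}$ and $Y=P_g$ shows that each nonempty $P_g$ is $2$-extendable. Since $S$ is a union of at most $m$ such sets, $(b)$ follows. \fin

\begin{lem}\label{mid}
Let $x$ be the root of a scheme, let $G$ be the set of its leaves, and let $D$ be the union of their supports. There are $\eta^+,\eta^-\in\Sigma(G)$, both with support $D$, such that $\eta^++\eta^-=2x$.
\end{lem}
\pf We prove the statement at each node, keeping $G$ fixed and taking for $D$ the union of the supports of the leaves below that node. At a leaf, take $\eta^\pm=x$. At an inner node, the induction hypothesis gives $x=\sgn w$ with $w=\sum_\alpha c_\alpha\eta^\alpha$, where $c_\alpha>0$, $\eta^\alpha\in\Sigma(G)$, and the supports of the $\eta^\alpha$ have union $D$. A generic linear combination $v$ of the $\eta^\alpha$ has support $D$. For small $\varepsilon>0$, both $w+\varepsilon v$ and $w-\varepsilon v$ are positive combinations of the $\eta^\alpha$. The vectors $\eta^\pm=\sgn(w\pm\varepsilon v)$ have the required properties. \fin

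Suppose now that $D=S$, and write $\eta=\eta^+$. Join two distinct indices at which $x$ vanishes if some valid inequality involves both. The connected components of this graph are the {\bf blocks}. A block is {\bf large} if it has at least two elements. A valid inequality that joins $i$ and $j$ is satisfied by both $\eta$ and $-\eta$. Up to exchanging $i$ and $j$, it therefore reads
\begin{equation}\label{order}
\eta_iy_i\leq\eta_jy_j\qquad(y\in\Sigma(G)).
\end{equation}
A {\bf completion} is a sign vector that agrees with $x$ on the support of $x$, and with $\eta$ or $-\eta$ on each block. The signs on different blocks are chosen independently.

\begin{lem}\label{compl}
Every completion belongs to $\Sigma(G)$. Let $\nu$ be the number of indices at which some member of $G$ is negative, minus the number of large blocks. If $r\geq1$ and $\nu\leq2^{r-1}+1$, then every completion belongs to $V^r(G)$.
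\end{lem}
\pf Let $\xi$ be a completion. No valid inequality involves two different blocks. Hence, on the indices of any valid inequality, $\xi$ agrees with $\eta^+$ or with $\eta^-$. Thus $\xi\in\Sigma(G)$.

Let $X$ be the set of indices at which some member of $G$ is negative. Outside $X$ we have $\eta^\pm=1$, so all the blocks lie in $X$. By \eqref{order}, each large block contains distinct $i,j$ such that $\xi_iy_i\leq\xi_jy_j$ is valid. Remove one such $j$ from each large block. By Lemma \ref{double}$(a)$, some $y\in V^r(G)$ agrees with $\xi$ on the remaining $\nu$ indices of $X$. Agreement at $i$ forces agreement at $j$, so $y=\xi$ on $X$.

Finally, add a small positive multiple of $\sum_{g\in G}g$ to the last sum defining $y$. This preserves the signs on $X$ and makes all the other entries equal to $1$. \fin

\subsection{Minimal Derivations and Nested Blocks}\label{chain}

Fix a set $A$ of $m\geq1$ points of $\Real^n$. We add a coordinate with index $0$ and define
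$$C^r=\{s\,(1,x):s>0,\ x\in T^r(A)\}.$$
Let $Q^r$ be the convex cone of nonempty finite sums $\sum_l\lambda_l\Phi(y^{(l)})$, where $y^{(l)}\in C^r$ and $\lambda_l\in\K$ is positive. Dividing such a sum by its coordinate $0$ and applying Lemma \ref{lift} gives
\begin{equation}\label{cone}
C^{r+1}=\ell(Q^r).
\end{equation}

A {\bf derivation} is a finite rooted tree whose leaves carry members of $C^0$, and whose edges carry coefficients $\lambda\in\K$ with $\ell(\lambda)=1$. An inner node with children $y^{(l)}$ has the value $\ell(\sum_l\lambda_l\Phi(y^{(l)}))$. Multiplying all the leaves below a node by $s>0$ multiplies its value by $s$. Hence any positive coefficient $\lambda$ can be normalized by multiplying the leaves below it by $\ell(\lambda)$. By \eqref{cone}, every point of $\{1\}\times\B[A]$ is the root of a derivation.

The {\bf box} $M$ of a derivation is the coordinatewise maximum of the moduli of its leaves. Every node $y$ satisfies $|y|\leq M$. By \eqref{pattern}, the patterns of the nodes form a scheme on any set of indices where $M$ is positive. This scheme has at most $m$ distinct nonzero leaves, since only the largest multiple of each $(1,x)$, $x\in A$, can have a nonzero pattern.

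Fix $z\in\{1\}\times\B[A]$ and an index $i$ with $z_i\neq0$. We construct a sequence of {\bf stages}. Let $S_0=\{0,\dots,n\}$, and let $M^{(-1)}$ be the box of some derivation of $z$. At stage $k$, consider the derivations whose root agrees with $z$ on $S_k$ and whose box is at most $M^{(k-1)}$ in all the coordinates. The preceding derivation is one of them. Choose one with the fewest leaves, and let $M^{(k)}$ be its box.

Let $G_k$ be the set of patterns of its leaves on $\{j\in S_k:M^{(k)}_j>0\}$. Section \ref{signs} applies to the associated scheme and gives the blocks and the completions of stage $k$. The set $S_k$ is the disjoint union of these blocks and of
$$H_k=\{j\in S_k:|z_j|=M^{(k)}_j\}.$$
Note that $0\in H_0$, because all the leaves are positive at $0$. If $i$ lies in a large block, we call this block $S_{k+1}$ and continue. Otherwise we stop and put $\kappa=k$.

\begin{lem}
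Whenever $S_{k+1}$ is defined, it is a proper subset of $S_k$. Hence the construction stops.
\end{lem}
\pf Suppose that $S_k$ is a single block. The root has pattern zero, while some leaf has a nonzero pattern. Hence some node with pattern zero has a child with a nonzero pattern. By \eqref{pattern}, the children $y^{(l)}$ of this node satisfy $\sum_l\bar\lambda_l\tau(y^{(l)})=0$, with all $\bar\lambda_l>0$. Every valid inequality is therefore an equality at each $\tau(y^{(l)})$. By \eqref{order} and connectedness, $\tau(y^{(l)})\in\{0,\eta,-\eta\}$, and both nonzero values occur.

Put $w_j=M^{(k)}_j\eta_j$ for $j\in S_k$. The children with a nonzero pattern equal $w$ or $-w$ on $S_k$. Their total contribution on $S_k$ is thus $\mu\Phi(w)$, where $\mu\in\K$ and $|\ell(\mu)|\leq1$. If $\mu\neq0$, keep just one of them, of the sign of $\mu$, and give it the coefficient $|\mu|$. Normalizing this coefficient enlarges no leaf. If $\mu=0$, remove all of them, and then successively remove any inner node left without children. Such a node had the value zero on $S_k$, so it is not the root.

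In both cases, the values of the remaining nodes outside the rescaled subtree are unchanged on $S_k$. The box has not increased and there are fewer leaves, which is a contradiction. \fin

Any scheme with leaves in $G_k$ can be carried out on the corresponding members of $C^0$, with the same real coefficients. Hence, if a completion $\xi$ of stage $k$ belongs to $V^r(G_k)$, there is a vector $y=y^{(k)}(\xi)\in C^r$ such that
\begin{equation}\label{real}
|y|\leq M^{(k)}\text{ everywhere},\qquad y=z\text{ on }H_k,\qquad y_j=M^{(k)}_j\xi_j\text{ on the blocks}.
\end{equation}

We say that $u\in\K^{n+1}$ is a {\bf $k$-witness} if $|\ell(u)|\leq M^{(k)}$, $\ell(u_i)=z_i$, and $\ell(u_j)$ lies between $0$ and $z_j$ for every $j\in S_k$. Suppose that $Q^r$ contains a $0$-witness for each $i$ with $z_i\neq0$. By $(ii)$, their sum $u$ satisfies $\ell(u)=z$, and so $z\in C^{r+1}$. It therefore suffices to construct witnesses.

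\begin{lem}\label{merge}
Let $R\geq0$ and $0\leq k_0\leq\kappa$. The cone $Q^{R+1}$ contains a $k_0$-witness in each of the following cases:\\
$(a)$ for every $k\geq k_0$, all the completions of stage $k$ belong to $V^R(G_k)$;\\
$(b)$ $k_0=\kappa$, and all the completions of stage $\kappa$ belong to $V^{R+1}(G_\kappa)$.
\end{lem}
\pf At each stage, $\eta$ denotes the vector given by Lemma \ref{mid} for that stage. For $k_0\leq k<\kappa$ and each choice of sign, there are two completions $\xi,\xi'$ equal to $\pm\eta$ on all the blocks other than $S_{k+1}$. Put
$$v^{(k,\pm)}=\tfrac12\Phi\big(y^{(k)}(\xi)\big)+\tfrac12\Phi\big(y^{(k)}(\xi')\big).$$
This vector is exactly zero on $S_{k+1}$, and its modulus is $\Phi(M^{(k)})$ on $S_k\setminus S_{k+1}$.

At the last stage, either $i\in H_\kappa$ or $\{i\}$ is a block. Let $\xi^\pm$ be the completion with $\xi^\pm_i=\sgn z_i$ that equals $\pm\eta$ on the blocks not containing $i$. Put $s=|z_i|/M^{(\kappa)}_i\leq1$ and $v^{(\kappa,\pm)}=\Phi\big(s\,y^{(\kappa)}(\xi^\pm)\big)$. Now define
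$$y^\pm=\ell\Big(\sum_{k=k_0}^{\kappa}3^{-k}v^{(k,\pm)}\Big).$$
We have $y^\pm\in C^{R+1}$. This follows from \eqref{cone} in case $(a)$, and from $y^\pm=s\,y^{(\kappa)}(\xi^\pm)$ in case $(b)$.

Let $j\in S_{k_0}$, and let $k$ be the last stage with $j\in S_k$. The terms of the earlier stages vanish at $j$. If $k<\kappa$, the later terms have total modulus at most $\frac123^{-k}\Phi(M^{(k)}_j)$, because the boxes decrease. Therefore $y^\pm_j=\ell(v^{(k,\pm)}_j)$.

Thus $y^+_i=y^-_i=z_i$. At every other $j\in S_{k_0}$, the numbers $y^+_j$ and $y^-_j$ are opposite, or both equal to $z_j$, or both equal to $sz_j$. Since $|y^\pm|\leq M^{(k_0)}$, the vector $\Phi(y^+)+\Phi(y^-)$ is a $k_0$-witness. \fin

\subsection{Upper Bounds on the Height}

\begin{prop}\label{upperm}
If $A$ is a set of $m\geq1$ points of $\Real^n$, then $h(A)\leq\lceil\log_2m\rceil+4$.
\end{prop}
\pf Put $R=2+\lceil\log_2m\rceil$. By Lemmas \ref{double}$(b)$ and \ref{compl}, we can apply Lemma \ref{merge}$(a)$ with $k_0=0$, for every $z$ and $i$. Hence $\{1\}\times\B[A]\subset C^{R+2}$. \fin

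The exact bound in terms of $n$ needs one more observation. Suppose that a family of vectors over $\K$ realizes every choice of nonzero signs on a set $F$ of indices. Then some convex combination of the family vanishes on $F$. Indeed, pair the vectors whose signs on $F$ differ only at a given $j$, take on each resulting segment the point that vanishes at $j$, and repeat on $F\setminus\{j\}$. We call this {\bf eliminating} $F$. By $(i)$, it preserves any condition, common to the family, that a coordinate of $\ell(u)$ lies in a given interval.

\begin{prop}\label{uppern}
Let $E\subset\Real^n$. Then $h(E)\leq2$ if $n=3$, and $h(E)\leq3+\lceil\log_2(n-3)\rceil$ if $n\geq4$.
\end{prop}
\pf Each point of $\B[E]$ lies in $\B[A]$ for some finite $A\subset E$, so we may use Section \ref{chain}. Put $R=0$ if $n=3$, and $R=1+\lceil\log_2(n-3)\rceil$ otherwise. We have to find a $0$-witness in $Q^{R+1}$.

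Let $b_k$ be the number of large blocks of stage $k$, and put $\nu_k=|S_k\setminus\{0\}|-b_k$. We have $2^{R+1}+1\geq n$ and $2^R+1\geq n-1$. If $n\geq4$, we also have $2^{R-1}+1\geq n-2$. By Lemma \ref{compl}, the completions of stage $k$ belong to
$$V^{R+2}(G_k)\ \text{always},\qquad V^{R+1}(G_k)\ \text{if }\nu_k\leq n-1,\qquad V^R(G_k)\ \text{if }n\geq4\text{ and }\nu_k\leq n-2.$$
Let $k_0$ be the first $k<\kappa$ with $b_k\geq2$, and put $k_0=\kappa$ if there is none. We first find a $k_0$-witness in $Q^{R+1}$.

$(a)$ Suppose that $k_0<\kappa$. There are two disjoint large blocks at this stage, and neither contains $0$. Hence $n\geq4$, $\nu_{k_0}\leq n-2$, and $|S_k|\leq n-2$ for $k>k_0$. Lemma \ref{merge}$(a)$ applies.

$(b)$ Suppose that $k_0=\kappa$ and $b_\kappa\geq1$. Then $\nu_\kappa\leq n-1$, and Lemma \ref{merge}$(b)$ applies.

$(c)$ Suppose that $k_0=\kappa$ and $b_\kappa=0$. Put $s=|z_i|/M^{(\kappa)}_i$ and $F=S_\kappa\setminus(H_\kappa\cup\{i\})$. For each completion $\xi$ with $\xi_i=\sgn z_i$, the vector $s\,y^{(\kappa)}(\xi)\in C^{R+2}$ is the image under $\ell$ of a member of $Q^{R+1}$. All the blocks are singletons, so these members realize every choice of signs on $F$. Eliminating $F$ gives a $\kappa$-witness.

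It remains to turn a $(k+1)$-witness $u\in Q^{R+1}$ into a $k$-witness in $Q^{R+1}$, for $k<k_0$. At such a stage, $S_{k+1}$ is the only large block and $\nu_k\leq n-1$. Let $F$ be the union of the other blocks. For each choice of signs on $F$, let $\xi,\xi'$ be the two completions with these signs, and put
$$v=\Phi\big(y^{(k)}(\xi)\big)+\Phi\big(y^{(k)}(\xi')\big)\in Q^{R+1}.$$
Then $u+cv=u$ on $S_{k+1}$ for every real $c>0$. Since $|\ell(u)|\leq M^{(k)}$, property $(iii)$ shows that $\ell(u+cv)=\ell(v)$ on $S_k\setminus S_{k+1}$ when $c$ is large enough. The vectors $\ell(u+cv)$ are thus bounded by $M^{(k)}$, agree with $z$ on $H_k$, and realize every choice of signs on $F$. Eliminating $F$ gives a $k$-witness. \fin

\section{From Extremal Examples to Representative Systems}

All the sets in this section lie in the cube $[-1,1]^n$, and patterns are taken relative to $M=\one$.

\subsection{The Largest Height in a Given Dimension}

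For a set $X$ of indices, let $\omega_X(x)=\sum_{j\in X}(1+x_j)$.

\begin{lem}\label{omega}
Let $r\geq0$. If some sign vectors satisfy $\omega_X\leq2^r+2$, then the sign of any positive combination of them satisfies $\omega_X\leq2^{r+1}+2$.
\end{lem}
\pf We may assume that the combination $w$ is convex. Suppose that it has $\alpha$ positive entries and $\beta$ zero entries in $X$. Then $\alpha+\beta\leq\omega_X(w)\leq2^r+2$, and the first inequality is strict if $\alpha>0$. Hence $\omega_X(\sgn w)=2\alpha+\beta$ is at most $2(2^r+1)$ if $\alpha>0$, and at most $2^r+2$ otherwise. \fin

\begin{expl}\label{small}\normalfont
Let $n\geq3$ and $X=\{1,\dots,n-1\}$. Let $A$ consist of $-\one$ and of the vectors with $x_n=1$ whose entries in $X$ are one $1$, one $0$, and otherwise $-1$. For $n=3$, these are $(-1,-1,-1)$, $(1,0,1)$ and $(0,1,1)$. Condition \eqref{pair} holds, so $\one\in\B[A]$ by Lemma \ref{double} and \eqref{TV}. Hence $0=\one\boxplus(-\one)\in\B[A]$.

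Let $r\geq1$ be the least integer with $0\in V^r(A)$. Then a positive combination of nonzero members of $V^{r-1}(A)$ vanishes. The inequalities $x_j\leq x_n$ are valid, so these members are constant vectors, and one of them is $\one$. Since $\omega_X\leq3$ on $A$, Lemma \ref{omega} gives $2(n-1)\leq2^{r-1}+2$. By \eqref{TV}, $h(A)\geq2$ for $n=3$ and $h(A)\geq3$ for $n=4$.
\end{expl}

In higher dimensions we force a second cancellation, by means of one point with a smaller coordinate.

\begin{prop}\label{exact}
The largest height of a subset of $\Real^n$ is $2$ for $n=3$, and $3+\lceil\log_2(n-3)\rceil$ for $n\geq4$. It is attained by a finite set with entries in $\{-1,-\frac12,0,1\}$.
\end{prop}
\pf By Proposition \ref{uppern} and Example \ref{small}, it remains to prove the lower bound for $n\geq5$. Put $a=n-3\geq2$ and $X=\{1,\dots,a\}$. Call the last three indices $e,f,f'$, in this order, and put $X'=X\cup\{f,f'\}$. The set $A$ consists of:
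\begin{itemize}
\item[(1)] the vectors with $x_e=1$ and $x_f+x_{f'}\leq0$ whose entries in $X'$ are one $1$, one $0$, and otherwise $-1$;
\item[(2)] the two vectors equal to $-1$ on $X\cup\{e\}$, with $(x_f,x_{f'})=\pm(1,-1)$;
\item[(3)] the vector $b=(0,\dots,0,-\frac12,-1,-1)$.
\end{itemize}
Put $z=(0,\dots,0,-\frac12,0,0)$ and $R=1+\lceil\log_2a\rceil$. We show that $z\in\B[A]$ and $z\notin T^{R+1}(A)$.

\smallskip
$(a)$ \emph{Membership in the hull.} The vectors of type (1) satisfy \eqref{pair} on $X\cup\{f\}$. By Lemma \ref{double}, some scheme on these vectors has a root equal to $1$ on $X\cup\{f\}$. This root has $x_e=1$, and $x_f+x_{f'}\leq0$ forces $x_{f'}=-1$. By \eqref{TV}, it belongs to $\B[A]$. Its $\boxplus$-sum with a vector of type (2) is $w=(0,\dots,0,0,1,-1)$. Thus $w\in\B[A]$, and by symmetry $-w\in\B[A]$. Finally,
$$z=\ell\big(\tfrac13\Phi(b)+\tfrac23\Phi(w)\big)\boxplus(-w)\in\B[A].$$

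$(b)$ \emph{Restrictions on the patterns.} All the patterns of points of $\B[A]$ satisfy the valid inequalities
\begin{equation}\label{valid}
x_j\leq x_e\quad(j\in X),\qquad x_f+x_{f'}\leq0.
\end{equation}
Moreover, every member of $V^r(\tau(A))$ equals $\tau(b)$ or satisfies $\omega_{X'}\leq2^r+2$. This follows by induction from Lemma \ref{omega}, since adding a positive multiple of $\tau(b)\leq0$ can only decrease a sign. We have $2^{R-1}+2\leq2a$, because $a\geq2$. Therefore
\begin{equation}\label{late}
x\in V^{R-1}(\tau(A))\text{ and }x=1\text{ on }X\quad\Longrightarrow\quad x_f=x_{f'}=-1.
\end{equation}

$(c)$ \emph{Critical points.} By Lemma \ref{lift}, a point $y\in T^{r+1}(A)$ can be written as $\ell(u)$, where $u=\sum_l\lambda_l\Phi(y^{(l)})$ is a convex combination and $y^{(l)}\in T^r(A)$. Call $y^{(l)}$ a \emph{parent} if its weight $\bar\lambda_l$ is positive. Call a point \emph{flat} if its pattern vanishes on $X\cup\{e\}$. If $y$ is flat, then \eqref{pattern} and \eqref{valid} show that the pattern of each parent is constant on $X\cup\{e\}$. Moreover, the parents with constant $1$ have the same total weight as those with constant $-1$.

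Define $\delta(y)=\max\{|y_1|,|y_e|\}$ if $y_1>y_e$, and $\delta(y)=0$ otherwise. If $y_1>y_e$, then $(i)$ and $(ii)$ give
$$\delta(y)=\ell(u_1-u_e)\leq\max_l\ell(\lambda_l)\,\delta(y^{(l)}).$$
Since $\delta\leq\frac12$ on $A$, the same bound holds on $\B[A]$. Also, a point with $\delta=\frac12$ has a parent with $\delta=\frac12$. The pattern of this parent vanishes at $e$. Call a point \emph{critical} if it is flat and $\delta=\frac12$. We have shown that every critical point of $T^{r+1}(A)$ has a critical parent.

\smallskip
$(d)$ \emph{The first $R$ rounds.} We claim that for $0\leq r\leq R$, every flat $y\in T^r(A)$ satisfies $\tau(y)_f\leq0$ and $\tau(y)_{f'}\leq0$, and that both entries equal $-1$ if $y$ is critical. For $r=0$, the only flat point is $b$.

Let $1\leq r\leq R$, and consider the entry $f$ or $f'$ of $\sum_l\bar\lambda_l\tau(y^{(l)})$. Let $c$ be the total weight of the parents with constant $1$. By \eqref{late}, they contribute $-c$. The parents with constant $-1$ contribute at most $c$. By induction, each flat parent makes a nonpositive contribution, and each critical parent makes a negative one. The claim follows from $(c)$.

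\smallskip
The point $z$ is critical. If it belonged to $T^{R+1}(A)$, it would have a critical parent in $T^R(A)$, whose pattern satisfies $x_f+x_{f'}=-2$. By \eqref{valid} and \eqref{pattern}, we would have $z_f=-1$ or $z_{f'}=-1$, which is false. Hence $h(A)\geq R+2$. \fin

\subsection{The Largest Height for a Given Number of Points}

The sets above have about $n^2$ points, so they only give a height of about $\frac12\log_2m$ with $m$ points. We now construct sets of twice that height. The difficulty is to satisfy \eqref{pair} with few positive entries, while keeping the zeros of different vectors nearly independent. A parity constraint achieves both.

Let $U$ and $U'$ be disjoint sets of $N$ elements, and put $W=U\cup U'$. For distinct $k,l\in W$, choose $\beta(k,l)\in\{0,1\}$ such that
$$\beta(k,l)\neq\beta(l,k)\ \text{ if }k,l\in U,\qquad\beta(k,l)=\beta(l,k)\ \text{ otherwise}.$$
This leaves one free bit for each unordered pair. The coordinates are indexed by $\Omega=U\times U'$, which we view as the edge set of a complete bipartite graph. Let $A=\{x^{(k)}:k\in W\}$, where
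$$x^{(k)}_{(u,v)}=\begin{cases}\phantom{-}1&\text{if }k\in\{u,v\},\\-1&\text{if }k\notin\{u,v\}\text{ and }\beta(k,u)=\beta(k,v),\\\phantom{-}0&\text{otherwise}.\end{cases}$$

\begin{lem}\label{parity}
For every choice of the bits, $\one\in\B[A]$.
\end{lem}
\pf By Lemma \ref{double} and \eqref{TV}, it suffices to check \eqref{pair}. If two edges share a vertex $k$, take $x^{(k)}$. Suppose that \eqref{pair} fails for disjoint edges $(u,v)$ and $(u',v')$. Then $x^{(u)}$ and $x^{(v)}$ equal $-1$ at $(u',v')$, while $x^{(u')}$ and $x^{(v')}$ equal $-1$ at $(u,v)$. Hence
$$\beta(u',u)=\beta(u',v)=\beta(v,u')=\beta(v,v')=\beta(v',v)=\beta(v',u)=\beta(u,v')=\beta(u,u').$$
This is impossible, since $u,u'\in U$. \fin

Let $P_k$ be the set of edges containing $k$. For $J\subset W$, let $Z(J)$ be the set of edges at which all the $x^{(k)}$, $k\in J$, vanish. In particular, $Z(\emptyset)=\Omega$. Put
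$$\theta=\tfrac89,\qquad s_0=\lceil3\log_2N\rceil,\qquad w(s)=6N\theta^s.$$

\begin{lem}\label{random}
For all sufficiently large $N$, the bits can be chosen so that:\\
$(a)$ $|P_k\cap Z(J)|\leq w(|J|)$ for all $k\in W$ and all $J$ with $|J|\leq s_0$;\\
$(b)$ $|Z(J)|\leq w(s_0)$ for all $J$ with $|J|\geq s_0$.
\end{lem}
\pf Choose the free bits independently and uniformly. Since $3\log_2(9/8)<0.51$, we have $w(s_0)\geq N^{2/5}$. Fix $J$ with $|J|=s\leq s_0$. No edge of $Z(J)$ meets $J$, and the bits $\beta(k,l)$ with $k\in J$ and $l\notin J$ are independent. Hence a given forest with $a$ edges is contained in $Z(J)$ with probability at most $2^{-as}$.

For $(a)$, put $a=\lceil w(s)\rceil$. The probability that $|P_k\cap Z(J)|\geq a$ is at most
$$\binom Na2^{-as}\leq\Big(\frac{\mathrm eN2^{-s}}{a}\Big)^a\leq\Big(\frac{\mathrm e}6\Big)^a\leq2^{-N^{2/5}}.$$

For $(b)$, it suffices to consider $s=s_0$. A bipartite graph with $q$ edges has at least $2\sqrt q$ non-isolated vertices, so it contains a forest with at least $\sqrt q$ edges. If $|Z(J)|>N^{2/5}$, then $Z(J)$ therefore contains a forest with $a=\lceil N^{1/5}\rceil$ edges. This has probability at most $N^{2a}2^{-as_0}\leq N^{-a}$.

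There are only $2^{O(\log^2N)}$ choices of $J$ and $k$, so the total probability of failure tends to zero. \fin

\begin{prop}\label{lowerm}
For all sufficiently large $m$, there is a set $A\subset\{-1,0,1\}^n$ of at most $m$ points, with $n=\lfloor m/2\rfloor^2$, such that $\one\in\B[A]$ and $\one\notin T^r(A)$ for $r\leq\log_2m-8$.
\end{prop}
\pf Take $N=\lfloor m/2\rfloor$ and the bits given by Lemma \ref{random}. We have $\one\in\B[A]$ by Lemma \ref{parity}. For a node $x$ of a scheme with leaves in $A$, let $J(x)\subset W$ be the set of indices of the leaves below it. The vector $x$ vanishes on $Z(J(x))$. Define
$$\Pi(x)=\{j\in\Omega\setminus Z(J(x)):x_j\geq0\}.$$
If an edge does not meet $J(x)$ and is not in $Z(J(x))$, then all the leaves below $x$ are nonpositive there, and one of them is negative. So $x$ equals $-1$ at this edge. Consequently,
\begin{equation}\label{stars}
\Pi(x)\subset\bigcup_{k\in J(x)}P_k.
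\end{equation}
Put $\gamma_r=17\cdot2^r-16$, so that $\gamma_0=1$ and $\gamma_{r+1}=2\gamma_r+16$. We claim that the root $y$ of any scheme of depth at most $r$ satisfies
\begin{equation}\label{claim}
|\Pi(y)\cap Z(J)|\leq\gamma_r\,w(|J|)\qquad\text{whenever }|J|\leq s_0.
\end{equation}
For $r=0$, this is Lemma \ref{random}$(a)$. Assume that it holds for $r$, and let $y$ be the root of a scheme of depth $r+1$. We argue by downward induction on $s=|J|$. Put $Y=\Pi(y)\cap Z(J)$, and assume that $Y\neq\emptyset$.

The positive combination that defines $y$ is nonnegative on $Y$. The children $x$ with $J(x)\subset J$ vanish on $Y$. Not all the children are of this kind, since $Y$ is disjoint from $Z(J(y))$. Hence some child $x$ satisfies
$$J(x)\not\subset J\qquad\text{and}\qquad\sum_{j\in Y}x_j\geq0.$$
Put $J'=J\cup J(x)$ and $a=|J'|-s\geq1$. Each edge $j\in Y\setminus Z(J')$ belongs to $\Pi(x)$ or has $x_j=-1$. On $Y$, the vector $x$ has no more negative entries than positive ones, and its positive entries lie in $\Pi(x)$. Therefore
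\begin{equation}\label{peel}
|Y\setminus Z(J')|\leq2\,|\Pi(x)\cap Z(J)|\leq2\min\{\gamma_r,a\}\,w(s).
\end{equation}
Here the bound with $\gamma_r$ is \eqref{claim} for $x$. The bound with $a$ follows from \eqref{stars} and Lemma \ref{random}$(a)$, because $P_k\cap Z(J)=\emptyset$ for $k\in J$.

If $s+a>s_0$, then $|Z(J')|\leq w(s)$ by Lemma \ref{random}$(b)$. Hence $|Y|\leq(2\gamma_r+1)w(s)\leq\gamma_{r+1}w(s)$. This covers the initial case $s=s_0$.

If $s+a\leq s_0$, the downward induction gives $|Y\cap Z(J')|\leq\gamma_{r+1}\theta^aw(s)$. Since $\theta^{-a}-1\geq a/8$, we have
$$\frac{2\min\{\gamma_r,a\}}{1-\theta^a}\leq2\gamma_r+\frac{2a}{\theta^{-a}-1}\leq2\gamma_r+16=\gamma_{r+1}.$$
Together with \eqref{peel}, this again gives $|Y|\leq\gamma_{r+1}w(s)$, and \eqref{claim} is proved.

Suppose that $\one\in T^r(A)$. By \eqref{TV}, it is the root of a scheme of depth at most $r$, and for this root $\Pi=\Omega$. Taking $J=\emptyset$ in \eqref{claim} gives $N^2\leq6N\gamma_r<102\,N2^r$. Thus $2^r>N/102\geq m/256$, which ends the proof. \fin

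\begin{rem}\normalfont
The bounds \eqref{main1} and \eqref{main2} each leave the other parameter free. We have not determined the largest height when both $m$ and $n$ are prescribed.
\end{rem}

\subsection{An Application to Hierarchies of Votes}

Let $G$ consist of the $m$ coordinate projections $\{-1,0,1\}^m\to\{-1,0,1\}$, viewed as sign vectors indexed by the $3^m$ voting profiles. A {\bf representative system} is a function that belongs to some $V^r(G)$, and the least such $r$ is its height. It makes no difference to require integer weights. Indeed, a homogeneous rational system of linear equations and strict inequalities has an integer solution as soon as it has a real one. Following \cite{f75}, let $\mu(m)$ be the largest height of a representative system with $m$ voters.

\begin{prop}\label{votes}
We have $\mu(m)\leq\lceil\log_2m\rceil+3$ for all $m\geq1$, and $\mu(m)\geq\log_2m-8$ for all sufficiently large $m$.
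\end{prop}
\pf Let $F$ be the root of a scheme with set of leaves $G'\subset G$. Lemma \ref{mid} gives $F=\sgn(\eta^++\eta^-)$, where $\eta^\pm\in\Sigma(G')$ have support $D$. All the members of $G'$ vanish outside $D$. Applying Lemma \ref{double}$(b)$ on $D$, we see that $\eta^+$ and $\eta^-$ are representative systems of height at most $2+\lceil\log_2m\rceil$. This proves the upper bound.

For the lower bound, assign the $2N$ vectors $x^{(k)}$ of Proposition \ref{lowerm} to the voters, repeating one of them if $m$ is odd. Each edge of $\Omega$ then defines a profile. Take a scheme that produces $\one$ from these vectors, and replace its leaves by the corresponding projections. We obtain a representative system $F$ equal to $1$ on all these profiles. If $F\in V^r(G)$, then restriction to these profiles gives $\one\in V^r(A)$. By \eqref{TV} and Proposition \ref{lowerm}, $r>\log_2m-8$. \fin

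\end{document}
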